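# Contour instruments under treatment heteroskedasticity: minimax rates and a cubic barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the partially linear coefficient $\theta_0$ when the treatment innovation is an unknown scale function of the covariates times an independent noise. The noise is sub-Gaussian, and one of its cumulants of order at least three is bounded away from zero. With constant scale, contour instruments are known to reach the root-$n$ rate from a supplied treatment regression, or code, whose error is merely a small constant. The results below determine what remains when the scale must also be supplied. They assume bounded code errors and small treatment and scale radii. The lower bounds require the fixed cumulant-separation level to lie below a constant.

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the $L^s$ radii of the treatment, outcome and scale codes, with $1\le s<\infty$. For a common radius $\varepsilon$, the minimax root-mean-squared error has order $n^{-1/2}+\varepsilon^{\min\{s,3\}}$, provided $\varepsilon\le1/\log n$ when $s>3$. Root-$n$ estimation therefore requires $\varepsilon=O(n^{-1/6})$ at every cumulant order. For $s=1$ and no outcome accuracy, the order is $n^{-1/2}+\min\{\varepsilon_1,\varepsilon_3\}$. For integer $s\ge4$ it is

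$$n^{-1/2}+\varepsilon_2\big[\min\{\varepsilon_1,\varepsilon_3\}^2+\varepsilon_1\min\{\varepsilon_1^2,\varepsilon_3\}\big],$$

provided $\varepsilon_1\le\varepsilon_2$, $\varepsilon_3^{s-1}\le\varepsilon_1^2$ and $\varepsilon_1,\varepsilon_3\le1/\log n$.

The upper bounds use a contour in the upper half-plane and linear moment regressions. The lower bounds use a two-point law, a quadratically reweighted Gaussian law, and a law built from a Mathieu ground state.

## 1 Introduction

In the partially linear model an observation is a triple $(X,T,Y)$, with regressions $g_0(X)=E[T\mid X]$ and $q_0(X)=E[Y\mid X]$, and

$$E[Y\mid X,T]=q_0(X)+\theta_0\{T-g_0(X)\}.$$

The statistician receives approximations of the regressions, called codes, and asks how accurate they must be for root-$n$ estimation of $\theta_0$. Double/debiased machine learning (DML) needs errors of order $n^{-1/4}$ [Robinson, 1988, Chernozhukov et al., 2018]. CausalSmith [2026] showed that a small constant $L^1$ error is enough when the innovation $T-g_0(X)$ is independent of $X$, sub-Gaussian and cumulant-separated. The reason is that a location error does not move the zeros of the innovation's moment-generating function.

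Independence excludes treatment heteroskedasticity. This paper relaxes it to the location–scale form

$$T=g_0(X)+\sigma_0(X)U,\qquad U\perp X,$$

keeps the tail and cumulant conditions on $U$, and adds a code for $\sigma_0$. A scale error does move the zeros, and the minimax cost of that movement can be computed.

The paper proves three rate statements, collected in Theorem 4. All three assume bounded code errors, sufficiently small $\varepsilon_1$ and $\varepsilon_3$, and a fixed separation level below a constant.

1. With $L^1$ radii and no outcome accuracy, as in the constant-scale theorem, the rate is $n^{-1/2}+\min\{\varepsilon_1,\varepsilon_3\}$. A treatment code of constant accuracy supports root-$n$ estimation only if the scale is known to accuracy $O(n^{-1/2})$.
2. With a common $L^s$ radius $\varepsilon$, the rate is $n^{-1/2}+\varepsilon^{\min\{s,3\}}$, provided $\varepsilon\le1/\log n$ when $s>3$. In $L^2$, non-Gaussianity gives no worst-case improvement on the DML rate. For $s\ge3$ it gives exactly one more power of $\varepsilon$.
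3. With separate radii and integer $s\ge4$, the bias is $\varepsilon_2$ times $\varepsilon_1\varepsilon_3$, $\varepsilon_1^3$, $\varepsilon_3^2$ and $\varepsilon_1^2$ in turn as $\varepsilon_3$ grows. This statement assumes $\varepsilon_1\le\varepsilon_2$, $\varepsilon_3^{s-1}\le\varepsilon_1^2$ and $\varepsilon_1,\varepsilon_3\le1/\log n$.

**Estimator in words.** Up to a third-order remainder, the contour ratio equals $\theta_0+\beta\zeta$. Here $\zeta$ is the centroid of the enclosed zeros, and $\beta$ is a real covariance between code errors. On a circle centered at the origin $\zeta$ is real, so the two terms cannot be separated. On a circle in the upper half-plane the imaginary part of the ratio reveals $\beta$, which can then be removed.

The lower bounds come from Stein identities. A Gaussian law obstructs higher-order robustness because multiplication by $U$ acts like an infinitesimal shift. Once dilations are also allowed, some non-Gaussian sub-Gaussian laws have a similar property at second or third order.

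Section 2 discusses earlier work, and Section 3 defines the experiment. Section 4 gives the corrected contour identity. Section 5 states the main results, and Section 6 compares them with the constant-scale benchmarks. Section 7 describes the barrier laws, and Section 8 lists what is left open. The appendices contain the proofs.

## 2 Related work

The closest paper is CausalSmith [2026]. The fixed-code formulation, the noise class, the ratio of residual transforms and the finite bank of circles are taken from it. Its minimax rate corresponds to the case $\varepsilon_3=0$ below.

Mackey et al. [2018] develop higher-order orthogonality, including orthogonality indexed by a set of mixed derivatives, and use Stein's lemma to exhibit the Gaussian barrier. Their fully second-order moments take a conditional moment of the innovation as known. When that moment is estimated, its mixed derivatives with the two regressions remain. Jin et al. [2025] turn the Gaussian barrier into a minimax bound and introduce the cumulant-based ACE estimators for independent noise. They also analyze a third-cumulant estimator under near-independence. Bonhomme et al. [2024] construct higher-order orthogonal moments when the likelihood is known up to the nuisance parameters. Here the law of $U$ is unknown.

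The table shows the bias for a common, polynomially small radius $\varepsilon$ in $L^s$ with $s$ large. The separated cumulant has order $k$.

| Treatment innovation | Source | Bias |
|---|---|---|
| Gaussian | Jin et al. [2025] | $\varepsilon^2$, sharp |
| Independent, cumulant-separated | ACE, Jin et al. [2025] | at most $\varepsilon^k$ |
| Independent, cumulant-separated | CausalSmith [2026] | none |
| Location–scale, cumulant-separated | Theorem 4 | $\varepsilon^3$, sharp |

The decision problem is structure-agnostic in the sense of Balakrishnan et al. [2023]. Gu et al. [2026], Gu [2026] and Hu and Simchi-Levi [2026] obtain sharp partially linear rates in a different experiment, which separates the approximation and stochastic errors of a learner.

Randomizing nuisance functions over small covariate bins is a standard lower-bound device [Robins et al., 2009]. Stein identities with polynomial coefficients are classical for Pearson laws [Diaconis and Zabell, 1991]. The Mathieu identity in Section 7 adds a linear potential to the identity of the arcsine law.

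## 3 Setup and assumptions

The fixed constants are an integer $k\ge3$, an exponent $s\in[1,\infty)$ and positive numbers $C_\theta,C_0,\psi,\psi_\xi,\delta$. Generic constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed constants unless stated otherwise. The sample consists of $n\ge3$ i.i.d. observations. The radii $\varepsilon_1,\varepsilon_2,\varepsilon_3\in[0,C_0]$ may depend on $n$. The covariate space is $[0,1]$, although the upper bounds hold on any measurable space.

**Definition 1** (Location–scale model and code residuals). *The data satisfy*

$$T=g_0(X)+\sigma_0(X)U,\qquad Y=q_0(X)+\theta_0\sigma_0(X)U+\xi,$$

*with $\sigma_0>0$, $U\perp X$ and $E[\xi\mid X,T]=0$. The codes $\bar g,\bar q,\bar\sigma$ are deterministic bounded measurable functions, and $\inf\bar\sigma>0$. With all functions evaluated at $X$, put*

$$D=\frac{g_0-\bar g}{\bar\sigma},\qquad \Delta=\frac{q_0-\bar q}{\bar\sigma},\qquad S=\frac{\sigma_0}{\bar\sigma}-1,\qquad b=\Delta-\theta_0D.$$

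*The observable code residuals are*

$$Z=\frac{T-\bar g}{\bar\sigma}=D+(1+S)U,\qquad W=\frac{Y-\bar q}{\bar\sigma}=\theta_0Z+b+\frac{\xi}{\bar\sigma}.\tag{1}$$

**Assumption 1** (Noise class). *The law of $U$ belongs to the set $\mathcal U$ of laws with $EU=0$, $E\exp(U^2/\psi^2)\le2$ and $k$th cumulant $|\kappa_k(U)|\ge\delta$.*

**Assumption 2** (Ranges and outcome tails). *One has $|\theta_0|\le C_\theta$. Almost surely, $|D|,|\Delta|,|S|\le C_0$ and $E[\exp\{\xi^2/(\bar\sigma\psi_\xi)^2\}\mid X]\le2$.*

**Assumption 3** (Code radii). *One has $\|D\|_s\le\varepsilon_1$, $\|\Delta\|_s\le\varepsilon_2$ and $\|S\|_s\le\varepsilon_3$.*

The choice $\varepsilon_2=C_0$ demands no outcome accuracy. The radius $\varepsilon_3$ can be the error of a learned scale. With $\bar\sigma\equiv1$, it is the amount of heteroskedasticity that the analyst ignores.

**Definition 2** (Class and minimax risk). *For fixed codes, $\mathcal P$ is the set of laws that have a representation satisfying Definition 1 and Assumptions 1–3. The minimax risk is*

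$$\mathfrak r_n=\inf_{\widetilde\theta}\sup_{P\in\mathcal P}\big\{E_P(\widetilde\theta-\theta_0)^2\big\}^{1/2}.$$

The fixed-code non-Gaussian class of CausalSmith [2026] is contained in $\mathcal P$ when $\bar\sigma\equiv1$, $s=1$, $\varepsilon_3=0$ and $\varepsilon_2=C_0=2\max\{C_g,C_q\}$. Here $C_g,C_q$ are that paper's regression ranges.

## 4 Half-plane contours and scale-corrected identification

Define the entire functions

$$M(z)=Ee^{zU},\quad F(z)=Ee^{zZ},\quad G(z)=E[We^{zZ}],\quad H(z)=Ee^{zD},\quad B(z)=E[be^{zD}].$$

Only $F$ and $G$ are observable. Put $\beta=\operatorname{Cov}(b,S)$, $\Lambda=|D|+|S|$, and

$$\mathfrak b=E[|bS|\Lambda]+E|b|\,E[|S|\Lambda]+E|S|\,E[|b|\Lambda]+E|bS|\,E\Lambda+E|b|\,E|S|\,E\Lambda .$$

Each term of $\mathfrak b$ contains the three factors $|b|$, $|S|$ and $\Lambda$ exactly once.

**Lemma 1** (Transform expansion). *Fix $R>0$. If $E\Lambda$ is below a constant depending on $R$ and the fixed constants, then on $|z|\le R$ one has $|H|\ge1/2$, $|F-M|\le C_RE\Lambda$, and*

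$$\Big|G(z)-(\theta_0+\beta z)F'(z)-\frac{B(z)}{H(z)}F(z)\Big|\le C_R\,\mathfrak b .\tag{2}$$

When $S=0$, both $\beta$ and $\mathfrak b$ vanish, and (2) is the constant-scale factorization.

**Theorem 1** (Scale-corrected contour identity). *In the setting of Lemma 1, let $\Gamma$ be a positively oriented circle in $\{|z|\le R\}$ on which $|F|\ge a>0$. Suppose it encloses $N\ge1$ zeros of $F$, counted with multiplicity. Put*

$$\Theta=\frac1{2\pi iN}\oint_\Gamma\frac GF\,dz,\qquad \zeta=\frac1{2\pi iN}\oint_\Gamma\frac{zF'}F\,dz .$$

*Then $|\Theta-\theta_0-\beta\zeta|\le C_R\mathfrak b/a$. If $\Gamma$ lies in $\{\operatorname{Im}z\ge y\}$ with $y>0$, then*

$$\left|\frac{\operatorname{Im}(\overline\Theta\zeta)}{\operatorname{Im}\zeta}-\theta_0\right|\le\frac{C_R\,\mathfrak b}{ay}.$$

Both results are proved in Appendix A.

## 5 Main fixed-separation result

The first ingredient supplies circles that avoid the real axis.

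**Lemma 2** (Half-plane bank). *There are $a>0$ and finitely many circles in the open upper half-plane, depending only on $(k,\psi,\delta)$, with the following property. For every law in $\mathcal U$, some circle of the bank encloses a zero of $M$, and $|M|\ge3a$ on that circle.*

Write $\mathbb P_n$ for the sample average and $\Pi$ for projection onto $[-C_\theta,C_\theta]$.

**Algorithm 1** (Half-plane contour estimator $\widehat\theta_{\rm hp}$).

1. Form $\widehat F(z)=\mathbb P_ne^{zZ}$ and $\widehat G(z)=\mathbb P_n[We^{zZ}]$.
2. Select the first bank circle that encloses a zero of $\widehat F$ and on which $|\widehat F|\ge a$. If there is none, output $0$.
3. Compute $\widehat\Theta$ and $\widehat\zeta$ from $(\widehat F,\widehat G)$ as in Theorem 1.
4. Output $\Pi\{\operatorname{Im}(\overline{\widehat\Theta}\,\widehat\zeta)/\operatorname{Im}\widehat\zeta\}$.

Unequal radii call for cancelling other mixed derivatives. Define

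$$K_{jl}h(u)=u^lh^{(j+l)}(u).$$

This is the derivative of $h(d+(1+t)u)$ of order $j$ in $d$ and $l$ in $t$ at $d=t=0$. For integer $s\ge4$, let

$$I_g=\{(0,0),(1,0),(2,0),(0,1),(1,1)\},\qquad I_\sigma=\{(j,l):0\le j\le1,\ 0\le l\le s-2\}.$$

For $I\in\{I_g,I_\sigma\}$ and a random variable $V$, let $A_{I,L}(V)$ be the matrix with rows

$$\Big(E[Vh_m(V)],\ \big(E[K_{jl}h_m(V)]\big)_{(j,l)\in I}\Big),\qquad h_m(u)=u^m,\quad 0\le m\le L.$$

**Lemma 3** (Uniform rank). *For $I\in\{I_g,I_\sigma\}$ there are $L$ and $c_1>0$ such that $|A_{I,L}(U)v|\ge3c_1|v|$ for every real vector $v$ and every law in $\mathcal U$.*

Lemmas 2 and 3 are proved in Appendix A.

**Algorithm 2** (Moment regression $\widehat\theta_I$).

1. Take $L$ from Lemma 3, and let $\widehat A$ be the sample version of $A_{I,L}(Z)$.
2. Form $\widehat y=(\mathbb P_n[WZ^m])_{0\le m\le L}$.
3. Output $\Pi$ applied to the first coordinate of $\widehat A^+\widehat y$, where $\widehat A^+$ is the Moore–Penrose inverse.

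The last estimator is the usual residual ratio $\widehat\theta_{\rm res}=\Pi(\mathbb P_n[WZ]/\mathbb P_nZ^2)$, with $0/0=0$.

**Theorem 2** (Upper bounds). *For every $\delta>0$ there is $\varepsilon_*\in(0,1/2]$, depending only on the fixed constants, such that the following holds when $\varepsilon_1,\varepsilon_3\le\varepsilon_*$. In each row, the estimator has root-mean-squared error at most $C(n^{-1/2}+\text{bias term})$, uniformly over $\mathcal P$.*

| Estimator | Exponent | Bias term |
|---|---|---|
| $\widehat\theta_{\rm res}$ | $s\ge1$ | $\varepsilon_1$ |
| $\widehat\theta_{\rm hp}$ | $s\ge1$ | $\varepsilon_3$ |
| $\widehat\theta_{\rm hp}$ | $s\ge1$ | $\max\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}^{\min\{s,3\}}$ |
| $\widehat\theta_{\rm hp}$ | $s\ge3$ | $(\varepsilon_1+\varepsilon_2)\,\varepsilon_3(\varepsilon_1+\varepsilon_3)$ |
| $\widehat\theta_{I_g}$ | integer $s\ge4$ | $(\varepsilon_1+\varepsilon_2)(\varepsilon_1^3+\varepsilon_3^2)$ |
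| $\widehat\theta_{I_\sigma}$ | integer $s\ge4$ | $(\varepsilon_1+\varepsilon_2)(\varepsilon_1^2+\varepsilon_3^{s-1})$ |

For the converse, define

$$\rho(\varepsilon_1,\varepsilon_3)=\min\{\varepsilon_1,\varepsilon_3\}^2+\varepsilon_1\min\{\varepsilon_1^2,\varepsilon_3\}.$$

**Theorem 3** (Lower bounds). *There is $\delta_*=\delta_*(k,\psi,C_0)>0$ such that the following hold for $\delta\le\delta_*$ and every choice of codes.*

- ***(Sparse errors.)*** *$\mathfrak r_n\ge c\big(n^{-1/2}+\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}^s\big)$.*
- ***(Diffuse errors.)*** *If $\varepsilon_1,\varepsilon_3\le1/\log n$, then $\mathfrak r_n\ge c\,\varepsilon_2\,\rho(\varepsilon_1,\varepsilon_3)$.*

Some restriction on $\delta$ is needed, because $\mathcal U$ is empty when $\delta/\psi^k$ is large. Each term in these bounds comes from one fixed law of $U$, so revealing that law would not remove the term.

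**Theorem 4** (Minimax rates). *Let $\delta\le\delta_*$ and $\varepsilon_1,\varepsilon_3\le\varepsilon_*$.*

- ***($L^1$ radii.)*** *If $s=1$ and $\varepsilon_2\ge\min\{\varepsilon_1,\varepsilon_3\}$, then*
$$\mathfrak r_n\asymp n^{-1/2}+\min\{\varepsilon_1,\varepsilon_3\}.$$
- ***(Common radius.)*** *If $\varepsilon_1=\varepsilon_2=\varepsilon_3=\varepsilon$, and either $s\le3$ or $\varepsilon\le1/\log n$, then*
$$\mathfrak r_n\asymp n^{-1/2}+\varepsilon^{\min\{s,3\}}.$$
*The estimator $\widehat\theta_{\rm hp}$ attains this rate without knowing $s$ or $\varepsilon$.*
- ***(Separate radii.)*** *If $s\ge4$ is an integer, $\varepsilon_1\le\varepsilon_2$, $\varepsilon_3^{s-1}\le\varepsilon_1^2$ and $\varepsilon_1,\varepsilon_3\le1/\log n$, then*
$$\mathfrak r_n\asymp n^{-1/2}+\varepsilon_2\,\rho(\varepsilon_1,\varepsilon_3).$$

Theorems 2–4 are proved in Appendix C.

## 6 Comparison with constant-scale and Gaussian benchmarks

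The threshold for root-$n$ estimation needs no logarithmic side condition.

**Corollary 1** (Root-$n$ threshold). *Let $\delta\le\delta_*$, and let all three radii equal $\varepsilon_{(n)}$ at sample size $n$. Then $\mathfrak r_n=O(n^{-1/2})$ if and only if*

$$\varepsilon_{(n)}=O\big(n^{-1/(2\min\{s,3\})}\big).$$

For $s=2$ this is the $n^{-1/4}$ rule that also governs Gaussian noise. For every finite $s\ge3$ it is an $n^{-1/6}$ rule. With constant scale, ACE needs only $n^{-1/(2k)}$ and the contour estimator needs only a small constant. Under unknown scale the order $k$ has no effect on the exponent. Moreover, for fixed positive radii, the sparse bound in Theorem 3 rules out uniform consistency.

Under the separate-radii conditions of Theorem 4, the rate has four phases.

| Scale radius | Minimax bias | Attained by | Barrier law |
|---|---|---|---|
| $\varepsilon_3\le\varepsilon_1^2$ | $\varepsilon_2\varepsilon_1\varepsilon_3$ | $\widehat\theta_{\rm hp}$ | reweighted Gaussian |
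| $\varepsilon_1^2\le\varepsilon_3\le\varepsilon_1^{3/2}$ | $\varepsilon_2\varepsilon_1^3$ | $\widehat\theta_{I_g}$ | reweighted Gaussian |
| $\varepsilon_1^{3/2}\le\varepsilon_3\le\varepsilon_1$ | $\varepsilon_2\varepsilon_3^2$ | $\widehat\theta_{I_g}$ | Mathieu |
| $\varepsilon_1\le\varepsilon_3$ | $\varepsilon_2\varepsilon_1^2$ | $\widehat\theta_{I_\sigma}$ | Mathieu |

A better scale code improves the rate in the first and third phases, and leaves it unchanged within the second and fourth.

## 7 Explicit barrier laws

Every bias lower bound uses the same reduction. It suffices to find an outcome-code error that has the same regression on $Z$ as the true innovation.

**Lemma 4** (Mimicking the innovation). *There is $c_0>0$ with the following property. Let the law of $U$ lie in $\mathcal U$. Let $(D,S,w)$ be a random vector independent of $U$, and put $Z=D+(1+S)U$. Let $0<\vartheta\le c_0$, and assume:*

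- ***(Treatment side.)*** *$|D|,|S|\le C_0$, $S>-1$, $\|D\|_s\le\varepsilon_1$ and $\|S\|_s\le\varepsilon_3$.*
- ***(Outcome side.)*** *$\vartheta\|w\|_\infty\le c_0$ and $\vartheta\|w\|_s\le\varepsilon_2$.*
- ***(Matching.)*** *$\vartheta\,E\big|E[(1+S)U-w\mid Z]\big|\le c_0/n$.*

*Then $\mathfrak r_n\ge\vartheta/4$.*

For two-point noise, shifts at two different scales span every signed measure on a finite grid. This gives exact matching.

**Proposition 1** (Two-point barrier). *There is a centered two-point law, depending only on $(k,\psi,C_0)$, with $E\exp(U^2/\psi^2)\le2$ and $\kappa_k\ne0$, such that*

$$\mathfrak r_n\ge c\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}^s$$

*whenever this law belongs to $\mathcal U$.*

For diffuse errors, matching comes from a differential identity. Say that $U$ *has a Stein identity on* a finite set $J$ of pairs of nonnegative integers if there are real coefficients with

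$$M'(z)=\sum_{(j,l)\in J}c_{jl}\,z^{j+l}M^{(l)}(z)\qquad(z\in\mathbb C).\tag{3}$$

This says that $E[Uh(U)]=\sum_J c_{jl}E[K_{jl}h(U)]$ for exponential $h$. Gaussian laws have such an identity on $\{(1,0)\}$.

**Lemma 5** (Stein identities force bias). *Suppose a law in $\mathcal U$ has a Stein identity on $J$. If $0<\varepsilon_1,\varepsilon_3\le1/\log n$, then*

$$\mathfrak r_n\ge c\,\varepsilon_2\min_{(j,l)\in J}\varepsilon_1^j\varepsilon_3^l,$$

*where $c$ also depends on $J$ and the coefficients in (3).*

**Proposition 2** (Two non-Gaussian barrier laws). *After centering, each of the following laws is sub-Gaussian, has $\kappa_k\ne0$, and has a Stein identity on the stated set.*

- ***(Reweighted Gaussian.)*** *The density $(v+2)^2e^{-v^2/2}/(5\sqrt{2\pi})$, with $J=\{(1,0),(2,0),(3,0),(0,1),(1,1)\}$.*
- ***(Mathieu.)*** *The law of $1-\cos\Phi$, with $J=\{(j,l):1\le j+l\le2\}$. Here the density of $\Phi$ on the circle is the ground state of $-d^2/d\varphi^2+\lambda(1-\cos\varphi)$, and $\lambda$ is sufficiently large in terms of $k$.*

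The four statements of this section are proved in Appendix B.

## 8 Limitations and future work

The diffuse lower bound requires $\varepsilon_1,\varepsilon_3\le1/\log n$, because its construction truncates exponential tails. For $s>3$, the exact rate at larger radii is not determined here. The case $s=\infty$ is not treated. The separate-radii rate is also left open when $\varepsilon_2\ll\varepsilon_1$ or $\varepsilon_3^{s-1}\gg\varepsilon_1^2$, although Theorems 2 and 3 still give bounds there.

The bank, the degree $L$ and the gate $\varepsilon_*$ come from compactness and are not explicit. Choosing among the estimators at unequal radii requires knowing the phase. Explicit constants and a data-driven choice are natural next steps.

Finally, the rates are worst cases over $\mathcal U$ at fixed $\delta$. Particular noise laws may allow smaller bias.

# Appendices

## A Proofs for identification and analytic localization

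Completing the square gives $|M(z)|\le2\exp(\psi^2|z|^2/4)$ on $\mathcal U$. Hence $M$ and each of its derivatives are uniformly bounded on every fixed disk.

The set $\mathcal U$ is weakly compact. It is tight, the tail condition passes to weak limits by Fatou's lemma, and all moments converge by uniform integrability. By uniform integrability and Vitali's theorem, weak convergence in $\mathcal U$ implies locally uniform convergence of $M$. Compactness also gives $EU^2\ge c$ on $\mathcal U$.

Every such $M$ has a zero. Otherwise Hadamard's factorization theorem would make $\log M$ a polynomial of degree at most two, contradicting $\kappa_k\ne0$. Since $M>0$ on the real line, its zeros are non-real and occur in conjugate pairs.

*Proof of Lemma 1.* All bounds are uniform on $|z|\le R+1$, with constants depending on $R$. The term $\xi/\bar\sigma$ in (1) has conditional mean zero given $(X,T)$. Conditioning on $X$ therefore gives

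$$F=E\big[e^{zD}M((1+S)z)\big],\qquad G-\theta_0F'=E\big[b\,e^{zD}M((1+S)z)\big].$$

Taylor's formula in $S$ and the bound $e^{zD}=1+O(|D|)$ yield

$$e^{zD}M((1+S)z)=e^{zD}M(z)+S\,zM'(z)+O(|S|\Lambda).$$

Consequently

$$F=HM+(ES)\,zM'+O(E[|S|\Lambda]),\qquad G-\theta_0F'=BM+E[bS]\,zM'+O(E[|bS|\Lambda]).$$

Since $H=1+O(E\Lambda)$, it follows that $F-M=O(E\Lambda)$, and that $|H|\ge1/2$ for small $E\Lambda$. Also $B/H=O(E|b|)$ and

$$B/H=Eb+O\big(E[|b|\Lambda]+E|b|\,E\Lambda\big).$$

Subtracting $B/H$ times the expansion of $F$ gives

$$G-\theta_0F'-\frac BHF=\Big(E[bS]-\frac BH\,ES\Big)zM'+O(\mathfrak b)=\beta zM'+O(\mathfrak b).$$

Cauchy's estimate gives $F'-M'=O(E\Lambda)$ on $|z|\le R$. Since $|\beta|E\Lambda\le\mathfrak b$, replacing $M'$ by $F'$ proves (2). □

*Proof of Theorem 1.* Divide (2) by $F$ and integrate over $\Gamma$. The analytic function $B/H$ contributes zero. The argument principle then gives $\Theta=\theta_0+\beta\zeta+O(\mathfrak b/a)$.

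By the residue theorem, $\zeta$ is the mean of the enclosed zeros. Thus $|\zeta|\le R$, and $\operatorname{Im}\zeta\ge y$ in the second claim. Since $\theta_0$ and $\beta$ are real,

$$\operatorname{Im}\{\overline{(\theta_0+\beta\zeta)}\,\zeta\}=\theta_0\operatorname{Im}\zeta,$$

which proves that claim. □

*Proof of Lemma 2.* For each law in $\mathcal U$, choose a circle in the open upper half-plane that encloses a zero of $M$ and passes through none. Let $2m>0$ be the minimum of $|M|$ on it. For all laws in a weak neighborhood, the transform is within $m$ of $M$ on this circle. It therefore has modulus at least $m$ there, and it has a zero inside by Rouché's theorem. Take a finite subcover, and let $3a$ be the smallest of the corresponding values $m$. □

*Proof of Lemma 3.* Fix a law in $\mathcal U$. Suppose real coefficients, not all zero, satisfy

$$c_*E[Uh(U)]=\sum_{(j,l)\in I}c_{jl}E[K_{jl}h(U)]\quad\text{for every polynomial }h.\tag{4}$$

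Steps 1–4 derive a contradiction.

1. *The set $I_g$.* Comparing Taylor coefficients turns (4) into $PM'=QM$, where
$$P=c_*-c_{01}z-c_{11}z^2,\qquad Q=c_{00}+c_{10}z+c_{20}z^2.$$
If $P=0$ then $Q=0$, so $P\neq0$. Every zero of $M$ is a pole of $M'/M$ and hence a root of $P$. Thus $P$ has degree two, and its roots are a conjugate pair $z_0,\bar z_0$ of zeros of $M$, of some multiplicity $m\ge1$. Partial fractions give
$$\frac{M'}M=\gamma+\frac m{z-z_0}+\frac m{z-\bar z_0},\qquad\gamma\in\mathbb R.$$
So $M$ is a nonzero multiple of $e^{\gamma z}\{(z-z_0)(z-\bar z_0)\}^m$. This contradicts $|M|\le1$ on the imaginary axis.

2. *The set $I_\sigma$: reduction.* Write $\mu_m=EU^m$, and let $(m)_l$ be the falling factorial. For $m\ge1$, (4) gives
$$c_*\mu_{m+1}=P(m)\mu_m+Q(m)\mu_{m-1},\tag{5}$$
where now $P(m)=\sum_lc_{0l}(m)_l$ and $Q(m)=\sum_lc_{1l}(m)_{l+1}$. Let $p$ and $q$ be their degrees, with degree $-\infty$ for the zero polynomial.

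   If $p\le0$ and $q\le1$, then (4) reads $c_*M'=(c_{00}+c_{10}z)M$. Since $M$ has a zero, $c_*=0$, and then all coefficients vanish. So either (i) $p\ge1$ and $p\ge q$, or (ii) $q\ge2$ and $q>p$.

3. *Bounded $U$.* Polynomial approximation extends (4) to smooth $h$. The law of $U$ is then a distributional solution of a homogeneous linear differential equation with polynomial coefficients and order $r=\max\{p,q\}\ge1$. Up to sign, its leading coefficient is
$$u^{r-1}(c_{0r}u+c_{1,r-1}),$$
with absent coefficients read as zero. This polynomial is nonzero and has at most one nonzero root.

   Since $U$ is centered and nondegenerate, the extreme points of its support satisfy $u_-<0<u_+$. The leading coefficient is therefore nonzero at one of them. Where the leading coefficient does not vanish, distributional solutions of such an equation are classical [Hörmander, 1990, Corollary 3.1.6]. The solution vanishes on one side of that extreme point, so by uniqueness it vanishes near the point. This contradicts the definition of the support.

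4. *Unbounded $U$.* For even $m$ put $x_m=(\mu_{m+2}/\mu_m)^{1/2}$. By Cauchy–Schwarz, $x_m$ is nondecreasing and
$$|\mu_{m+1}|\le x_m\mu_m,\qquad|\mu_{m-1}|\le\mu_m/x_{m-2}.$$
Telescoping gives $\mu_m\le x_{m-2}^m$ and $\mu_{2m}/\mu_m\ge x_m^m$. The tail condition gives $\mu_{2m}\le2\,m!\,\psi^{2m}$. Hence
$$x_{m-2}\ge\|U\|_m\to\infty,\qquad x_m\le\frac{\|U\|_{2m}^2}{\|U\|_m}\le\frac{2m\psi^2}{\|U\|_m}=o(m).$$
In case (i), equation (5) at $m$ yields
$$|P(m)|\le|c_*|x_m+|Q(m)|/x_{m-2}=o(m^p).$$
In case (ii), equation (5) at $m+1$ yields
$$|Q(m+1)|\le|c_*|x_m^2+|P(m+1)|x_m=o(m^q).$$
Both are impossible.

5. *Uniformity.* The kernels of $A_{I,L}(U)$ decrease in $L$ and have trivial intersection, so one of them is trivial. The sets of laws for which $A_{I,L}(U)$ is injective are open, increase in $L$ and cover $\mathcal U$. By compactness one $L$ works for all laws. The least singular value is continuous, so it has a positive minimum. □

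## B Stability and lower-bound lemmas

The next lemma shows that the moments of $Z$ can replace those of the unobserved $U$. Put $(p_1,p_3)=(3,2)$ for $I_g$ and $(p_1,p_3)=(2,s-1)$ for $I_\sigma$.

**Lemma 6** (Moment expansion). *Let $s\ge4$ be an integer, let $L$ be as in Lemma 3, and let $\varepsilon_1,\varepsilon_3$ be sufficiently small. Put $y=(E[WZ^m])_{0\le m\le L}$. There is a real vector $\gamma=(\gamma_{jl})_{(j,l)\in I}$ with $|\gamma|\le C$ and*

$$\big|y-A_{I,L}(Z)(\theta_0,\gamma)^\top\big|\le C\|b\|_s(\varepsilon_1^{p_1}+\varepsilon_3^{p_3}).$$

*Proof.* On polynomials of degree at most $L$, define $\mathcal T_{d,t}h(u)=h(d+(1+t)u)$. Then

$$\mathcal T_{d,t}=\sum_{j+l\le L}\frac{d^jt^l}{j!\,l!}K_{jl},\qquad \mathcal T_{d,t}\mathcal T_{d',t'}=\mathcal T_{d'+(1+t')d,\;t+t'+tt'}.\tag{6}$$

Let $\mathcal A=E\mathcal T_{D,S}$ and $\mathcal B=E[b\,\mathcal T_{D,S}]$. Since $\mathcal A=\mathrm{Id}+O(\varepsilon_1+\varepsilon_3)$, it is invertible. Independence gives $Eh(Z)=E[(\mathcal Ah)(U)]$, and hence

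$$E[b\,h(Z)]=E[(\mathcal Bh)(U)]=E[(\mathcal A^{-1}\mathcal Bh)(Z)].\tag{7}$$

Put $p=\max\{p_1,p_3\}$ and $r=\|b\|_s(\varepsilon_1^{p_1}+\varepsilon_3^{p_3})$. The Neumann series gives

$$\mathcal A^{-1}\mathcal B=\sum_{m<p}(\mathrm{Id}-\mathcal A)^m\mathcal B+O(r).$$

The sum is a fixed linear combination of the operators $\mathcal A^m\mathcal B$ with $m<p$.

Take $m$ further independent copies $(D_\nu,S_\nu)$ of $(D,S)$. The composition rule in (6) gives $\mathcal A^m\mathcal B=E[b\,\mathcal T_{D',S'}]$, where boundedness of the errors implies

$$|D'|\le C\Big(|D|+\sum_\nu|D_\nu|\Big),\qquad|S'|\le C\Big(|S|+\sum_\nu|S_\nu|\Big).$$

On bounded sets, each monomial $d^jt^l$ with $(j,l)\notin I$ is $O(|d|^{p_1}+|t|^{p_3})$. For $I_g$ this uses $d^2|t|\le d^4+t^2$. Since $p_1,p_3\le s-1$, Hölder's inequality shows that these monomials contribute $O(r)$.

Therefore $\mathcal A^{-1}\mathcal B=\sum_I\gamma_{jl}K_{jl}+O(r)$ with bounded coefficients. Insert this into (7), and use $E[Wh(Z)]=\theta_0E[Zh(Z)]+E[b\,h(Z)]$. □

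*Proof of Lemma 4.*

1. *Outcomes.* Choose $\tau>0$ so small that
$$E\exp\{4\tau^2(1+C_0)^2(1+|U|)^2/\psi_\xi^2\}\le2$$
throughout $\mathcal U$. Put $c_0=\min\{C_\theta,C_0,\tau/(2+C_0)\}$. For $\theta\in\{0,\vartheta\}$ let
$$m_\theta=\theta\{(1+S)U-w\}=\theta(Z-D-w).$$
Then $|m_\theta|\le c_0(|Z|+C_0+1)\le\tau(1+|Z|)$. Given $(D,S,w,U)$, let $W$ take the two values $\pm\tau(1+|Z|)$ with mean $m_\theta$. Let $Q_\theta$ be the resulting law of $(Z,W)$. The two laws have the same $Z$ marginal, so
$$\operatorname{TV}(Q_0,Q_\vartheta)=E\,\frac{|E[m_\vartheta\mid Z]|}{2\tau(1+|Z|)}\le\frac{c_0}{2\tau n}\le\frac1{4n}.$$

2. *Covariates.* Represent $(D,S,w)$ as a Borel function of a uniform variable $\omega\in[0,1)$. Let $X$ be uniform and independent of $U$. Divide $[0,1)$ into $N=4n^2$ equal bins. For $v\in[0,1)^N$, set $\omega=(NX+v_m)\bmod1$ when $X$ lies in bin $m$. For every $v$, this $\omega$ is uniform.

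   Define $P_{\theta,v}$ by $T=\bar g+\bar\sigma Z$ and $Y=\bar q+\bar\sigma W$. It satisfies Definition 1 with
$$\theta_0=\theta,\qquad g_0=\bar g+\bar\sigma D,\qquad\sigma_0=\bar\sigma(1+S),\qquad q_0=\bar q-\theta\bar\sigma w .$$
Its outcome noise obeys $|\xi|/\bar\sigma=|W-m_\theta|\le2\tau(1+C_0)(1+|U|)$. The remaining conditions are hypotheses of the lemma, so $P_{\theta,v}\in\mathcal P$.

3. *Testing.* Draw $v$ uniformly. Given covariates $X_1,\dots,X_n$ in distinct bins, the labels $\omega$ are i.i.d. uniform. The residual pairs then have law $Q_\theta^{\otimes n}$. Two covariates share a bin with probability at most $1/4$. So the two mixtures of $P_{\theta,v}^{\otimes n}$ are within total variation $1/2$. Under one of them, any given estimator errs by at least $\vartheta/2$ with probability at least $1/4$. □

*Proof of Proposition 1.* Let $V$ be Bernoulli with success probability $\pi_0$. Its $k$th cumulant is $\pi_0+O(\pi_0^2)$, so $\pi_0\in(0,1)$ can be fixed with $\kappa_k(V)\neq0$. Put $U=\ell(V-\pi_0)$ with $\ell=\min\{\psi,C_0\}/2$. The tail condition holds because $|U|\le\psi/2$.

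Let $N=\lceil1/C_0\rceil$. Consider the $2N+1$ types $(j,m)$ given by $m=N$, $0\le j\le N$, and by $m=N+1$, $0\le j\le N-1$. Assign to each type

$$S=\frac mN-1,\qquad D=\frac{\ell\{j+(m-N)\pi_0\}}N,\qquad\text{so that}\qquad Z=\frac{\ell(j+mV)}N-\ell\pi_0.$$

All types have $|D|,|S|\le C_0$. The type $(0,N)$ has $D=S=0$.

Given the type, $j+mV\in\{0,\dots,2N\}$ has generating polynomial $u^j(1-\pi_0+\pi_0u^m)$. The polynomials $1-\pi_0+\pi_0u^N$ and $1-\pi_0+\pi_0u^{N+1}$ are coprime, because a common root would be $0$ or $1$. As in Sylvester's resultant, the $2N+1$ generating polynomials are therefore linearly independent. Indeed, in a vanishing combination the second polynomial would divide a multiplier of degree at most $N$, forcing that multiplier to vanish. So the conditional laws $f_{jm}$ of $Z$ form a basis of the signed measures on a grid of $2N+1$ points.

Let $\varepsilon=\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$, which may be assumed positive, and put $p=(\varepsilon/C_0)^s/2$. Give the type $(0,N)$ probability $1-p$, and every other type probability $p/(2N)$. Then $\|D\|_s,\|S\|_s\le\varepsilon$.

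Expand the signed measure $E[(1+S)U\,1\{Z\in\cdot\}]$ as $\sum a_{jm}f_{jm}$. Its total variation is bounded, so $|a_{jm}|\le C$. On the type $(j,m)$, let $w$ equal $a_{jm}$ divided by the probability of that type. Then

$$E[(1+S)U-w\mid Z]=0,\qquad\|w\|_\infty\le C/p,\qquad\|w\|_s\le Cp^{1/s-1}.$$

Lemma 4 applies with $\vartheta=cp$. □

*Proof of Lemma 5.* Assume $\varepsilon_2>0$, and put $\chi=\min_J\varepsilon_1^j\varepsilon_3^l\le1$ and $C_1=\min\{C_0,1/2\}$.

1. *Exact matching without range constraints.* Let $V_1,V_2$ be independent standard logistic variables, independent of $U$. Choose a constant $h>0$ with $h\le C_1/4$ and $h\|V_1\|_s\le1/2$. Put $D=h\varepsilon_1V_1$ and $S=h\varepsilon_3V_2$.

   Each derivative of the logistic density equals the density times a polynomial in $\tanh(x/2)$. So the density $f(d,t)$ of $(D,S)$ satisfies
$$|\partial_d^j\partial_t^lf|\le C_{jl}\,\varepsilon_1^{-j}\varepsilon_3^{-l}f.$$
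For purely imaginary $z$, put $\phi_z(d,t)=e^{zd}M((1+t)z)$. Its derivatives
$$\partial_d^j\partial_t^l\phi_z=z^{j+l}e^{zd}M^{(l)}((1+t)z)$$
are bounded in $(d,t)$. Identity (3), evaluated at $(1+t)z$, gives
$$E\big[(1+t)Ue^{z\{d+(1+t)U\}}\big]=\sum_Jc_{jl}(1+t)^{j+l+1}\,\partial_d^j\partial_t^l\phi_z(d,t).$$
Integrate against $f$ and then by parts. The exponential decay of $f$ and its derivatives removes all boundary terms. The result is $E[(1+S)Ue^{zZ}]=E[w(D,S)e^{zZ}]$, where
$$w=\frac1f\sum_J(-1)^{j+l}c_{jl}\,\partial_d^j\partial_t^l\big\{(1+t)^{j+l+1}f\big\},\qquad|w|\le\frac{C(1+|t|)^C}{\chi}.$$
Put $\Psi=(1+S)U-w$. Uniqueness of Fourier transforms gives $E[\Psi\mid Z]=0$, and the last bound gives $\|\Psi\|_2\le C/\chi$.

2. *Truncation.* Let $\mathcal E=\{|D|\le C_1,\ |S|\le C_1\}$. The logistic tail bound and $\varepsilon_1,\varepsilon_3\le1/\log n$ give $\Pr(\mathcal E^c)\le4n^{-4}\le1/2$.

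   Condition $(D,S,w)$ on $\mathcal E$, and write $E_{\mathcal E}$ for the new expectation. Independence from $U$ is preserved. The $L^s$ norms at most double, so the treatment-side conditions of Lemma 4 hold. Also $\|w\|_\infty\le C/\chi$ under the new law.

   For every Borel set $A$,
$$E[\Psi1_{\mathcal E}1\{Z\in A\}]=-E[\Psi1_{\mathcal E^c}1\{Z\in A\}].$$
Taking total variation norms and using Cauchy–Schwarz gives
$$E_{\mathcal E}\big|E_{\mathcal E}[\Psi\mid Z]\big|\le2E[|\Psi|1_{\mathcal E^c}]\le\frac C{\chi n^2}.$$
Since $\varepsilon_2\le C_0$, Lemma 4 applies with $\vartheta=c\,\varepsilon_2\chi$. □

*Proof of Proposition 2.*

1. *Reweighted Gaussian.* The density has mean $4/5$. Its centered transform is
$$M(z)=e^{z^2/2-4z/5}\Big(1+\frac{4z+z^2}5\Big).$$
Differentiation gives
$$M'=\frac{19z+16z^2+5z^3}{25}\,M-\frac{4z+z^2}5\,M',$$
which is (3) on the stated set.

   The quadratic factor equals $\{1+z/(2+i)\}\{1+z/(2-i)\}$. For $k\ge3$ it follows that
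$$\kappa_k=2(-1)^{k-1}(k-1)!\,5^{-k}a_k,\qquad a_k=\operatorname{Re}(2+i)^k.$$
The integers $a_k$ satisfy $a_1=2$ and $a_{k+1}=4a_k-5a_{k-1}$. Hence $a_k\equiv2\cdot4^{k-1}\not\equiv0\pmod5$.

2. *Mathieu identity.* Write $V(\varphi)=1-\cos\varphi$ and $\mathcal H=-d^2/d\varphi^2+\lambda V$. The lowest periodic eigenvalue $e_\lambda$ of $\mathcal H$ has a smooth, strictly positive eigenfunction $y$ [Magnus and Winkler, 1966, Chapter 2]. Normalize $y$ to be the density of $\Phi$, and abbreviate $V(\Phi)$ to $V$. For smooth $h$,
$$(h\circ V)''=V(2-V)h''(V)+(1-V)h'(V).$$
Integrate $(\mathcal H-e_\lambda)y=0$ against $h\circ V$. The choice $h=1$ gives $e_\lambda=\lambda EV$, and a general $h$ then gives
$$\lambda E[(V-EV)h(V)]=E[V(2-V)h''(V)+(1-V)h'(V)].\tag{8}$$
Take $h(v)=e^{z(v-EV)}$. Then (8) expresses $M'$ as a real combination of $z^2M$, $z^2M'$, $z^2M''$, $zM$ and $zM'$. This is (3) on the stated set.

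3. *Mathieu cumulant.* Write $\lambda=2\alpha^2+\alpha$ and let $\alpha\to\infty$. Direct calculation gives
$$\mathcal He^{-\alpha V}=(\alpha+\alpha^2V^2)e^{-\alpha V}.$$
Pairing with $y>0$ shows $e_\lambda\ge\alpha$. Since $V(\varphi)\asymp\varphi^2$ on $[-\pi,\pi]$, the Rayleigh principle gives
$$e_\lambda\le\alpha+\alpha^2\,\frac{\int V^2e^{-2\alpha V}d\varphi}{\int e^{-2\alpha V}d\varphi}=\alpha+O(1).$$
Put $\nu_m=E(\alpha V)^m$. Then $\nu_1=\alpha e_\lambda/\lambda\to1/2$. With $h(v)=v^m$, identity (8) becomes
$$(2+\alpha^{-1})(\nu_{m+1}-\nu_1\nu_m)=m(2m-1)\nu_{m-1}-m^2\nu_m/\alpha .$$
Induction gives $\nu_m\to\prod_{j=1}^m(j-\tfrac12)$ for every $m$. These are the moments of the gamma law with shape $1/2$ and scale $1$. Hence $\kappa_k(\alpha V)\to(k-1)!/2\ne0$. □

## C Proofs of the main results

*Proof of Theorem 2.* Throughout, $\|b\|_s\le\varepsilon_2+C_\theta\varepsilon_1$.

1. *Empirical transforms.* Let the disk $|z|\le R$ contain the bank, and put
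$$e_n=\sup_{|z|\le R+1}\big(|\widehat F-F|+|\widehat G-G|\big).$$
Cauchy's formula bounds $e_n$ by a constant times the average of the same quantity over $|z|=R+2$. Assumptions 1 and 2 bound the second moments of $e^{zZ}$ and $We^{zZ}$ on that circle. Hence $Ee_n^2\le C/n$. Also $|\widehat F'-F'|\le e_n$ on $|z|\le R$.

2. *Contour estimator.* Choose $\varepsilon_*$ so that Lemma 1 applies and $|F-M|\le a$ on $|z|\le R$. Suppose $e_n\le a$. Then $|\widehat F-M|\le2a$, so by Rouché's theorem the circle supplied by Lemma 2 passes the selection test. Thus some circle is selected.

   Inequality (2) holds for $(\widehat F,\widehat G)$ with right side $C(\mathfrak b+e_n)$. The proof of Theorem 1 uses only that inequality and the analyticity of $B/H$. On the selected circle it therefore gives
$$|\widehat\theta_{\rm hp}-\theta_0|\le C(\mathfrak b+e_n).$$
If $e_n>a$, the same bound follows from clipping. So the root-mean-squared error is $O(n^{-1/2}+\mathfrak b)$.

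3. *Size of $\mathfrak b$.* Boundedness gives $\mathfrak b\le CE|S|\le C\varepsilon_3$. For $s\ge3$, Hölder's inequality gives $\mathfrak b\le5\|b\|_s\|S\|_s\|\Lambda\|_s$.

   For general $s$, let $\varepsilon$ be the largest radius. A product of $j$ of the bounded variables $|b|,|S|,\Lambda$ has expectation $O(\varepsilon^{\min\{j,s\}})$. In each term of $\mathfrak b$, these exponents add to at least $\min\{3,s\}$. This proves the three contour rows.

4. *Moment regressions.* The entries of $A_{I,L}(Z)-A_{I,L}(U)$ are $O(\varepsilon_1+\varepsilon_3)$. For small $\varepsilon_*$, Lemma 3 shows that $A_{I,L}(Z)$ has least singular value at least $2c_1$. Put
$$e_n'=\|\widehat A-A_{I,L}(Z)\|+|\widehat y-y|,$$
so that $E(e_n')^2\le C/n$. If $e_n'\le c_1$, then $\widehat A^+\widehat A=\mathrm{Id}$ and $\|\widehat A^+\|\le1/c_1$. Lemma 6 then gives
$$|\widehat\theta_I-\theta_0|\le c_1^{-1}\big|\widehat y-\widehat A(\theta_0,\gamma)^\top\big|\le C\big\{e_n'+\|b\|_s(\varepsilon_1^{p_1}+\varepsilon_3^{p_3})\big\}.$$
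If $e_n'>c_1$, the final bound again follows from clipping.

5. *Residual ratio.* By (1), $E[WZ]=\theta_0EZ^2+E[bD]$, and $|E[bD]|\le C\varepsilon_1$. Moreover $EZ^2\ge E(1+S)^2\,EU^2\ge c$. The argument of step 4 applies with the $1\times1$ matrix $EZ^2$. □

*Proof of Theorem 3.* Multiplying $U$ by a positive constant preserves the set $J$ in (3) and the condition $\kappa_k\ne0$. Rescale the two centered laws of Proposition 2 so that $E\exp(U^2/\psi^2)\le2$. Let $\delta_*$ be the smallest value of $|\kappa_k|$ among these two laws and the law of Proposition 1. For $\delta\le\delta_*$, all three belong to $\mathcal U$.

For the term $n^{-1/2}$, take $D=S=\Delta=0$ and $W=\theta U+\xi'$, where $\xi'$ is an independent $N(0,\psi_\xi^2/4)$ variable. These laws belong to $\mathcal P$ for $|\theta|\le C_\theta$. The $n$-sample Kullback–Leibler divergence between $\theta=0$ and $\theta=c/\sqrt n$ is $2c^2EU^2/\psi_\xi^2$. For small $c$, Pinsker's inequality makes the total variation at most $1/2$. Hence $\mathfrak r_n\ge c/(4\sqrt n)$. Together with Proposition 1, this proves the sparse bound.

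The diffuse bound is trivial if a radius vanishes. Otherwise apply Lemma 5 to both laws of Proposition 2. The Mathieu law gives $\mathfrak r_n\ge c\,\varepsilon_2\min\{\varepsilon_1,\varepsilon_3\}^2$. The reweighted Gaussian gives $\mathfrak r_n\ge c\,\varepsilon_2\min\{\varepsilon_1^3,\varepsilon_1\varepsilon_3\}$. Averaging the two inequalities proves the claim. □

*Proof of Theorem 4.* For $L^1$ radii, combine the first two rows of Theorem 2 with the sparse bound.

For a common radius, the upper bound is the third row. The lower bound is the sparse bound when $s\le3$. When $s>3$, add the diffuse bound and use $\rho(\varepsilon,\varepsilon)\ge\varepsilon^2$.

For separate radii, Theorem 3 gives the lower bound. For the upper bound, note that $\varepsilon_1+\varepsilon_2\le2\varepsilon_2$, and distinguish three cases.

- If $\varepsilon_3\le\varepsilon_1^2$, use $\widehat\theta_{\rm hp}$ and $\varepsilon_3(\varepsilon_1+\varepsilon_3)\le2\varepsilon_1\varepsilon_3\le2\rho$.
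- If $\varepsilon_1^2\le\varepsilon_3\le\varepsilon_1$, use $\widehat\theta_{I_g}$ and $\varepsilon_1^3+\varepsilon_3^2=\rho$.
- If $\varepsilon_1\le\varepsilon_3$, use $\widehat\theta_{I_\sigma}$ and $\varepsilon_1^2+\varepsilon_3^{s-1}\le2\varepsilon_1^2\le2\rho$. □

*Proof of Corollary 1.* Sufficiency follows from the third row of Theorem 2. For necessity, put $\varepsilon'_n=\min\{\varepsilon_{(n)},\varepsilon_*,1/\log n\}$. The risk is nondecreasing in the radii, so Theorem 4 gives $(\varepsilon'_n)^{\min\{s,3\}}=O(n^{-1/2})$. This forces $\varepsilon'_n=\varepsilon_{(n)}$ for all large $n$, and the claim follows. □
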